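\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\def\T{^\top}
\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\cD{\mathcal{D}}
\def\CP{\mathcal{CP}}
\def\cL{\mathcal{L}}
\def\du#1#2{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

\title{Sharp error bounds and provably tighter relaxations\\ for sparse standard quadratic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse Standard Quadratic optimization Problem (StQP) asks for the minimum of a quadratic form over the points of the standard simplex in $\R^n$ with at most $\rho$ nonzero components. Bomze, Peng, Qiu and Y{\i}ld{\i}r{\i}m reduced two doubly nonnegative (DNN) relaxations of this problem to matrices of order $2n+1$ and showed that the first is at least as tight as the second. We sharpen the reduction, the comparison and the bound itself. The order can be lowered to $n$ at a relative loss of at most $\frac{n-\rho}{\rho(n-1)}$, which is best possible for every $n$ and $\rho$. The largest relative difference between the two relaxations has order $1/\rho$. Their worst-case relative gaps nevertheless coincide: they equal $(3-2\sqrt2)(\rho-1)$ for $\rho\le3$ and $1-2/\rho$ for $\rho\ge4$. We also find all pairs $(n,\rho)$ for which they are always exact. Finally, for $2\le r\le\rho$, we give a relaxation that is at least as tight on every instance and has relative gap at most $\frac{\rho-r}{\rho(r-1)}$. For fixed $r$, a bound with this gap can be computed in $O(n^r)$ arithmetic operations. Already for $r=3$, the worst-case gap is less than half that of the DNN relaxations.
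\end{abstract}

\noindent\textbf{\textit{Keywords---}} Standard quadratic optimization, sparsity, doubly nonnegative relaxation, worst-case gap, completely positive matrices

\medskip
\noindent\textbf{AMS Subject Classification:} 90C11, 90C20, 90C22

\section{The problem --- background and motivation}\label{intro}

Cardinality constraints on the simplex arise, for instance, when a portfolio may hold only a few assets. Given a symmetric $n\times n$ matrix $Q$ with $n\ge2$ and an integer $\rho\in\{1,\dots,n\}$, the sparse StQP is
\begin{equation}\tag{StQP($\rho$)}\label{sStQP}
\ell_\rho(Q):=\min\{x\T Qx: x\in F_\rho\},\qquad F_\rho:=\{x\in\R^n_+: e\T x=1,\ \|x\|_0\le\rho\}.
\end{equation}
Here $e$ is the all-ones vector and $\|x\|_0$ is the size of the support of $x$. For $\rho=n$ this is the ordinary StQP, whose DNN relaxation is
\begin{equation}\label{mu}
\mu(Q):=\min\{\du QX: e\T Xe=1,\ X\succeq O,\ X\ge O\}.
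\end{equation}

Since \eqref{sStQP} is NP-hard, one looks for tractable lower bounds. Bomze, Peng, Qiu and Y{\i}ld{\i}r{\i}m~\cite{BPQY24} derived two DNN relaxations, of orders $4n+1$ and $3n+1$, from a big-M model and a complementarity model. Call their values $\nu_1(Q)$ and $\nu_2(Q)$. The main result of that paper \cite[Propositions 3.1--3.3]{BPQY24} states that both have equivalent forms of order $2n+1$, and that
\begin{equation}\label{chain}
\nu_2(Q)\le\nu_1(Q)\le\ell_\rho(Q).
\end{equation}

We determine how large the gaps in \eqref{chain} can be and how much is lost by going down to order $n$. We then construct better bounds. Errors are measured against $q-\mu(Q)$ or $q-\ell_\rho(Q)$, where
\[
q:=\max_i Q_{ii}.
\]
Note that $q-\ell_\rho(Q)$ is at most the range of the objective function on $F_\rho$.

\subsection{Related work and contributions}

Linear and semidefinite relaxations of the big-M model were first studied in~\cite{BPQY23}. Hou, Tang and Toh~\cite{HTT25} extended the reduction of~\cite{BPQY24} to general mixed-binary quadratic programs, leaving the bounds in \eqref{chain} unchanged. Hou, Nguyen, Toh and Wang~\cite{HNTW26} proposed a relaxation of order $n+1$. For \eqref{sStQP}, it adds the constraint $\sum_i (Xe)_i^2/X_{ii}\le\rho$ to \eqref{mu}, and its value lies between $\mu(Q)$ and $\nu_2(Q)$. The spartrahedron of Cifuentes and Li~\cite{CL26} uses the constraint $X\preceq\rho\Diag(\diag X)$. We are not aware of an earlier worst-case analysis of $\nu_1$ or $\nu_2$.

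For the ordinary StQP, Bomze and de Klerk~\cite{BdK02} used the grid with denominator $r$ to obtain a lower bound with relative error $1/(r-1)$. For $r\le\rho$, their guarantee carries over to \eqref{sStQP}. Nesterov~\cite{Nes03} analysed such grids by sampling. De Klerk, Laurent and Sun~\cite{dKLS15} sampled without replacement from points of a finer grid. Our Lemma~\ref{sparsify} achieves the same second moments for arbitrary points, with the support size in place of the denominator. It is also a copositive analogue of an eigenvalue bound of Blekherman, Dey, Shu and Sun \cite[Corollary 1]{BDSS22}.

We prove the following results.
\begin{itemize}
\item[(i)] The relaxation \eqref{mu} of order $n$ encloses both DNN bounds:
\[
\mu(Q)\le\nu_2(Q)\le\nu_1(Q)\le\mu(Q)+\frac{n-\rho}{\rho(n-1)}\,(q-\mu(Q)).
\]
The constant is attained for every $n$ and $\rho$ (Theorem~\ref{thm-order}).
\item[(ii)] The supremum of $(\nu_1-\nu_2)/(q-\mu)$ over all instances is $\Theta(1/\rho)$ (Proposition~\ref{separation}). In~\cite{BPQY24}, the two bounds were separated by a numerical example.
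\item[(iii)] We find the exact worst-case gap of both relaxations for every $\rho$ (Theorem~\ref{thm-gap}), and all pairs $(n,\rho)$ for which they are always exact (Proposition~\ref{classification}).
\item[(iv)] For $2\le r\le\rho$, we construct a relaxation whose value $\tau_r(Q)$ satisfies
\[
\nu_1(Q)\le\tau_r(Q)\le\ell_\rho(Q)\le\tau_r(Q)+\frac{\rho-r}{\rho(r-1)}\,(q-\ell_\rho(Q))
\]
(Theorem~\ref{thm-new}). For $r\ge3$, the constant is less than $1/(r-1)$ times the worst-case gap of $\nu_1$, even after $\nu_1$ is strengthened by the two constraints from \cite{CL26,HNTW26} quoted above. It improves the constant of~\cite{BdK02} by the factor $1-r/\rho$.
\end{itemize}

\subsection{Notation and outline}

We write $\cS^n$ for the symmetric matrices of order $n$ and $\du\cdot\cdot$ for the trace inner product. The identity, all-ones and zero matrices are $I$, $E$ and $O$, and $e_i$ is the $i$th unit vector. The order $\ge$ is componentwise and $\succeq$ is the positive semidefinite (PSD) order. The DNN cone is $\cD_n=\{X\in\cS^n:X\succeq O,\ X\ge O\}$. The diagonal of $X$ is $\diag X$, the diagonal matrix with diagonal $x$ is $\Diag x$, and $\oplus$ is the block-diagonal sum. We put
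\[
L_{ij}:=(e_i-e_j)(e_i-e_j)\T,\qquad \delta(k,r):=\frac{k-r}{r(k-1)}\quad(k\ge2,\ 1\le r\le k).
\]
All random variables take finitely many values, and $\Ex$ denotes expectation. We often omit the argument $Q$.

Three known results are used.
\begin{itemize}
\item \emph{Diananda}~\cite{Dia62}: for $n\le4$, every matrix in $\cD_n$ is a sum of matrices $yy\T$ with $y\ge0$. In particular, $\mu=\ell_n$ for $n\le4$.
\item \emph{Motzkin and Straus}~\cite{MS65}: if $A$ is the adjacency matrix of a triangle-free graph, then $x\T(E-2A)x\ge0$ for all $x\ge0$.
\item \emph{Alon}~\cite{Alon94}: for infinitely many $m$, there is a triangle-free $d$-regular graph on $m$ vertices with $d=\Theta(m^{2/3})$ whose adjacency eigenvalues on $e^\perp$ are $O(m^{1/3})$ in absolute value.
\end{itemize}

Section~\ref{sec-tools} recalls the two relaxations and develops our tools. Section~\ref{sec-order} treats the reduction to order $n$ and compares the relaxations. Section~\ref{sec-gap} deals with their worst-case gap and their exactness. The new relaxations appear in Section~\ref{sec-new}, and Section~\ref{sec-concl} lists open questions.

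\section{Two DNN relaxations and two basic constructions}\label{sec-tools}

In this section, we state the reduced relaxations of~\cite{BPQY24}, give a method for producing feasible solutions, and show how to replace a point of the simplex by a sparser random point.

\subsection{The reduced relaxations}

The big-M model minimizes $x\T Qx$ over
\[
\mathcal P_\rho:=\{(x,u): e\T x=1,\ e\T u=\rho,\ 0\le x\le u,\ u\in\{0,1\}^n\}.
\]
Both relaxations use the matrix variable
\[
W=\begin{pmatrix}1&x\T&u\T\\ x&X&Z\\ u&Z\T&U\end{pmatrix}\in\cS^{2n+1}
\]
and share the constraints
\begin{equation}\label{common}
\begin{gathered}
e\T x=1,\quad e\T u=\rho,\quad \du EX=1,\quad \du EU=\rho^2,\quad \diag U=u,\\
W\succeq O,\quad X\ge O,\quad Z\le xe\T,\quad E-eu\T-ue\T+U\ge O.
\end{gathered}
\end{equation}
They read
\begin{align}
\nu_1&=\min\{\du QX: \eqref{common},\ X\le Z,\ X-Z-Z\T+U\ge O,\ Z\T-ex\T+eu\T-U\ge O\},\tag{D1B}\label{D1}\\
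\nu_2&=\min\{\du QX: \eqref{common},\ \diag Z=x,\ Z\ge O,\ O\le U\le ue\T\}.\tag{D2B}\label{D2}
\end{align}
Every \eqref{D1}-feasible matrix is \eqref{D2}-feasible; see \cite[Lemma 3.2]{BPQY24} and its proof. The next lemma collects standard consequences of these constraints.

\begin{lemma}\label{basic}
Let $W$ be \eqref{D2}-feasible. Then $Xe=x$, $Z\T e=u$, $Ze=\rho x$ and $Ue=\rho u$. Moreover, for every index set $J$ and $t=\sum_{i\in J}x_i$,
\begin{equation}\label{persp}
t^2\le(\rho-1+t)\sum_{i\in J}X_{ii}.
\end{equation}
\end{lemma}
\begin{proof}
The quadratic form of $W\succeq O$ vanishes at $(-1,e,0)$ and $(-\rho,0,e)$. These vectors therefore lie in the kernel of $W$, which gives the four equations. Hence $u_j=\sum_iZ_{ij}\ge Z_{jj}=x_j$ for all $j$, so that $\sum_{i\in J}u_i\le\rho-(1-t)$. A $2\times2$ minor of $W$ gives $x_i\le\sqrt{X_{ii}u_i}$. Summing over $J$ and applying the Cauchy--Schwarz inequality yields \eqref{persp}.
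\end{proof}

\subsection{Feasible solutions from random pairs}

We will take all blocks of $W$ except $X$ from an actual probability distribution.

\begin{lemma}\label{lift}
Let $(f,s)$ be a random element of $\mathcal P_\rho$, and put $x=\Ex f$, $u=\Ex s$, $Z=\Ex fs\T$ and $U=\Ex ss\T$. Suppose that $X\in\cS^n$ satisfies
\[
\text{\rm(a) } Xe=x,\qquad \text{\rm(b) } 0\le X_{ij}\le Z_{ij}\ \text{ for all } i\ne j,\qquad \text{\rm(c) } \begin{pmatrix}X&Z\\ Z\T&U\end{pmatrix}\succeq O.
\]
Then $W$ is \eqref{D1}-feasible. Condition {\rm(c)} holds whenever $X\succeq\Ex ff\T$.
\end{lemma}
\begin{proof}
The linear constraints that do not involve $X$ hold for each realization, and hence in expectation. By (a), $\du EX=1$. Since $Xe=x$ and $Z\T e=u$, the matrix $W$ equals $B\T CB$, where $C$ is the matrix in (c) and $B=\left(\begin{smallmatrix}e&I&O\\0&O&I\end{smallmatrix}\right)$. Thus $W\succeq O$.

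By (a)--(c), we have $0\le X_{ii}\le x_i=Z_{ii}$, so $O\le X\le Z$. The diagonal of $X-Z-Z\T+U$ is nonnegative by (c). Its $(i,j)$-entry for $i\ne j$ is $X_{ij}+\Ex[s_is_j(1-f_i-f_j)]\ge0$, where we used $f_is_i=f_i$. The last assertion holds because the second moment matrix of $(f,s)$ is PSD.
\end{proof}

\subsection{Sparsifying a point of the simplex}

\begin{lemma}\label{sparsify}
Let $2\le k\le n$, $1\le r\le k$, $\delta=\delta(k,r)$ and $x\in F_k$. There is a random vector $y\in F_r$ with
\begin{equation}\label{moments}
\Ex yy\T=(1-\delta)\,xx\T+\delta\Diag x.
\end{equation}
It satisfies $\Ex y=x$, its support lies in that of $x$, and its covariance matrix is $\delta\sum_{i<j}x_ix_jL_{ij}$.
\end{lemma}
\begin{proof}
Multiplying \eqref{moments} by $e$ gives the mean, and hence the covariance. The diagonal of \eqref{moments} gives the claim on the support. So only \eqref{moments} needs a proof. It is trivial for $r=k$.

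Let $r=k-1$, so that $\delta=(k-1)^{-2}$. By restricting to $k$ coordinates, we may assume $n=k$. Then $F_{k-1}$ is the relative boundary of the simplex $F_k$. The set $\{yy\T:y\in F_{k-1}\}$ is compact, and it lies in the hyperplane $\du E\cdot=1$, as does the right-hand side of \eqref{moments}. By separation from the closed convex cone generated by this set, it suffices to show that
\begin{equation}\label{dualform}
(1-\delta)\,x\T Mx+\delta\sum_iM_{ii}x_i\ge0
\end{equation}
for every $M\in\cS^k$ whose quadratic form is nonnegative on $F_{k-1}$.

This is clear if the form is nonnegative on $F_k$. Otherwise, scale $M$ so that its minimum on $F_k$ is $-1$. A minimizer $z$ has positive components. Hence $Mz=-e$, and $M$ is PSD on $e^\perp$. It follows that $M+E$ is PSD with $z$ in its kernel. Thus $M+E$ is the Gram matrix of vectors $a^1,\dots,a^k\in\R^{k-1}$.

On the hyperplane $e\T y=1$, the affine map $\Phi(y)=\sum_iy_ia^i$ satisfies $\|\Phi(y)\|^2=y\T My+1$. So $\Phi(z)=0$, and $\|\Phi\|\ge1$ on $F_{k-1}$. If $\Phi$ were not injective, it would vanish on a line through $z$, and this line meets $F_{k-1}$. Hence $\Phi$ is a bijection onto $\R^{k-1}$. Its inverse has the form $w\mapsto(z_i+w\T b^i)_i$, where
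\[
\sum_ib^i=0,\qquad \sum_ia^i(b^i)\T=I.
\]
The simplex $\Phi(F_k)$ contains the origin, and its boundary avoids the open unit ball. It therefore contains the unit ball, which means that $\|b^i\|\le z_i$ for all $i$.

Put $p=\Phi(x)$ and $\sigma=\sum_ix_i\|a^i-p\|^2$. The left-hand side of \eqref{dualform} equals $\|p\|^2-1+\delta\sigma$, so we may assume $\|p\|<1$. Then $x_i=z_i(1+t_i)$, where $t_i=p\T b^i/z_i$ satisfies $|t_i|\le\|p\|$ and $\sum_iz_it_i=0$. Consequently,
\[
\sum_i\frac{\|b^i\|^2}{x_i}\le\sum_i\frac{z_i}{1+t_i}\le\sum_i\frac{z_i(1-t_i)}{1-\|p\|^2}=\frac1{1-\|p\|^2}.
\]
By the Cauchy--Schwarz inequality,
\[
(k-1)^2=\Big(\sum_i(a^i-p)\T b^i\Big)^2\le\frac{\sigma}{1-\|p\|^2}.
\]
This is $\delta\sigma\ge1-\|p\|^2$, which proves \eqref{dualform}.

For smaller $r$, apply this step repeatedly, each time to the realized vector. The mean is preserved and the factors $1-\delta$ multiply. The identity
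\[
\prod_{j=r+1}^k\Big(1-\frac1{(j-1)^2}\Big)=\frac{k(r-1)}{r(k-1)}=1-\delta(k,r)
\]
finishes the proof.
\end{proof}

\section{From order $2n+1$ to order $n$}\label{sec-order}

In this section, we turn solutions of \eqref{mu} into solutions of \eqref{D1}, first without loss in a special case and then in general. Afterwards, we compare \eqref{D1} with \eqref{D2}.

\subsection{A reduction without loss}

Let $X$ be feasible for \eqref{mu}. Put $x=Xe$ and $D=\Diag x$. Let $p^k=Xe_k/x_k$ if $x_k>0$, and $p^k=e_k$ otherwise. Then $p^k\in F_n$ and $x_kp^k=Xe_k$ for all $k$. Finally, put $Y=\sum_kx_kp^k(p^k)\T$, and let $K$ be a random index that equals $k$ with probability $x_k$.

\begin{lemma}\label{rows}
We have $D-X=\sum_{i<j}X_{ij}L_{ij}$, $Y\preceq X$, and $p^k_k\ge x_k$ for all $k$.
\end{lemma}
\begin{proof}
The identity follows from $Xe=x$, and it gives $O\preceq X\preceq D$. For the second claim, we may delete the indices with $x_k=0$, since the corresponding rows of $X$ and $Y$ vanish. The matrix $N=D^{-1/2}XD^{-1/2}$ then has its eigenvalues in $[0,1]$. Hence $N^2\preceq N$, that is, $Y=XD^{-1}X\preceq X$. Finally, $x_k^2=(e_k\T Xe)^2\le X_{kk}\,e\T Xe=X_{kk}$.
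\end{proof}

\begin{proposition}\label{rowsparse}
If $X$ is feasible for \eqref{mu} and has at most $\rho$ nonzero entries in each row, then $\nu_1\le\du QX$. If $X$ is also optimal, then $\mu=\nu_2=\nu_1$.
\end{proposition}
\begin{proof}
Let $f=p^K$, and let $s$ be the indicator vector of a set of size $\rho$ that contains the support of $f$. By Lemma~\ref{rows}, $s_K=1$ and $\Ex ff\T=Y\preceq X$. Moreover, $\Ex f=x$, and the event $K=j$ shows that $Z_{ij}\ge x_jp^j_i=X_{ij}$. So Lemma~\ref{lift} applies. For the last claim, note that $\mu\le\nu_2$ by \eqref{common}.
\end{proof}

\begin{example}\label{horn}
Let $A$ be the adjacency matrix of the $5$-cycle, so that $H=E-2A$ is the Horn matrix. The least eigenvalue of $A$ is $-(1+\sqrt5)/2$. Hence $X=\frac15\big(aI+\frac{1-a}2A\big)$ with $a=1/\sqrt5$ is feasible for \eqref{mu}. It has three nonzero entries in each row, and $\du HX=2/\sqrt5-1<-0.1055$.

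Each ``COP instance'' of \cite[Section 4.3]{BPQY24} has $\ell_\rho>0$ and a principal submatrix $H+\kappa E$ with $\kappa<0.1049$. Padding $X$ with zeros shows that $\nu_1<0$ on every such instance, for every $\rho\ge3$. This accounts for the weak bounds observed there on that class.
\end{example}

\subsection{A reduction with the smallest possible loss}

For general $X$, we keep the index $K$ in the support and sparsify the rest of its row.

\begin{theorem}\label{thm-order}
For all $Q\in\cS^n$ and $1\le\rho\le n$,
\[
\mu\le\nu_2\le\nu_1\le\mu+\frac{n-\rho}{\rho(n-1)}\,(q-\mu).
\]
For $Q=I$, the last two inequalities are equalities.
\end{theorem}
\begin{proof}
Put $\delta=\delta(n,\rho)$ and $\theta=1-\delta$. For $Q=I$, we have $\mu=1/n$, the right-hand side equals $1/\rho$, and $\nu_2\ge1/\rho$ by \eqref{persp}. It thus remains to prove the last inequality.

If $\rho=1$, it says $\nu_1\le q$, which is clear. If $n\le3$, Lemma~\ref{sparsify} and Diananda's theorem give $\nu_1\le\ell_\rho\le\theta\ell_n+\delta q=\theta\mu+\delta q$. So let $n\ge4$ and $\rho\ge2$. Put $\beta=\delta(n-1,\rho-1)\in[0,1]$. Since $\theta=\frac{n(\rho-1)}{\rho(n-1)}$, we have
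\begin{equation}\label{beta}
\theta\beta\,(1-2/n)=\delta.
\end{equation}
Let $X$ be optimal for \eqref{mu}, and use the notation of the previous subsection. For $c\in\R^n$, define
\[
\Lambda(c):=\sum_{i<j}X_{ij}(c_i+c_j)L_{ij}.
\]
This map is linear, $\Lambda(c)\succeq O$ for $c\ge0$, and $\Lambda(e)=2(D-X)$.

\emph{Step 1: a random pair.} Given $K=k$, the vector $w=p^k-p^k_ke_k$ has at most $n-1$ nonzero components. Apply Lemma~\ref{sparsify} to $w/e\T w$ and scale back. We obtain a random vector $g\ge0$ with $g_k=0$, $\|g\|_0\le\rho-1$, $e\T g=e\T w$, mean $w$, and covariance $\beta\sum_{i<j}w_iw_jL_{ij}$. If $w=0$, take $g=0$. Set
\[
f=(\delta+\theta p^k_k)\,e_k+\theta g,
\]
and let $s$ be the indicator vector of a set of size $\rho$ containing $k$ and the support of $g$. Then $(f,s)\in\mathcal P_\rho$ and $\Ex[f\mid K=k]=\delta e_k+\theta p^k$. In particular, $\Ex f=x$.

Let $i\ne j$. On the event $K=j$, we have $s_j=1$. On the event $K=i$, we have $f_i\ge\delta$ and $s_j\ge g_j$. Therefore,
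\begin{equation}\label{ZX}
Z_{ij}=\Ex f_is_j\ge x_j\theta p^j_i+x_i\delta p^i_j=X_{ij}.
\end{equation}

\emph{Step 2: second moments.} Let $\pi_k=p^k_k$. For each $k$, we have $\sum_{i<j}p^k_ip^k_jL_{ij}=\Diag p^k-p^k(p^k)\T$. Averaging with the weights $x_k$ gives $D-Y$. The terms with $k\in\{i,j\}$ contribute $\Lambda(\pi)$ to this average. Adding the contributions of the conditional means and the conditional covariances of $f$, we get
\[
\Ex ff\T=\delta^2D+2\delta\theta X+\theta^2Y+\theta^2\beta\big(D-Y-\Lambda(\pi)\big).
\]
Put $\bar\pi_k=\min\{x_k,1/2\}$. By Lemma~\ref{rows}, $\bar\pi\le\pi$ and $Y\preceq X$. The coefficient $\theta^2(1-\beta)$ of $Y$ is nonnegative. Hence
\[
\Ex ff\T\preceq X+(\delta^2+\theta^2\beta)(D-X)-\theta^2\beta\Lambda(\bar\pi)=X+\Lambda(c)=:\hat X,
\]
where $c=\frac12(\delta^2+\theta^2\beta)e-\theta^2\beta\bar\pi$. Since $0\le c_i\le1/2$, the off-diagonal entries $\hat X_{ij}=(1-c_i-c_j)X_{ij}$ lie in $[0,Z_{ij}]$ by \eqref{ZX}. Also, $\hat Xe=x$. Lemma~\ref{lift} now gives $\nu_1\le\du Q{\hat X}$.

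\emph{Step 3: the objective value.} Let $M=Q-\mu E$. The function $\du M\cdot$ is nonnegative on $\cD_n$ and vanishes at $X$. For $|t|<1$, the matrix $(I+te_ie_i\T)X(I+te_ie_i\T)$ lies in $\cD_n$. Differentiating at $t=0$ gives $\sum_jM_{ij}X_{ij}=0$ for every $i$. Thus
\[
\du Q{\hat X}-\mu=\du M{\Lambda(c)}=\sum_{i,j}c_iX_{ij}(M_{ii}+M_{jj}-2M_{ij})\le2(q-\mu)\,c\T x.
\]
If all $x_k\le1/2$, then $\bar\pi\T x=\|x\|^2\ge1/n$. Otherwise, $\bar\pi\T x>1/4\ge1/n$. By \eqref{beta},
\[
2c\T x\le\delta^2+\theta^2\beta(1-2/n)=\delta^2+\theta\delta=\delta,
\]
and the theorem follows.
\end{proof}

\subsection{How far apart are the two relaxations?}

Theorem~\ref{thm-order} implies $\nu_1-\nu_2\le(q-\mu)/\rho$. The order $1/\rho$ is attained, as we now show. We have not tried to optimize the constant.

\begin{proposition}\label{separation}
For every $\rho\ge4$ and $n=180\rho+1$, there is $Q\in\cS^n$ with
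\[
\nu_1-\nu_2\ge\frac1{450}\qquad\text{and}\qquad q-\mu\le226\rho.
\]
\end{proposition}
\begin{proof}
Let $m=60\rho$, $\alpha=1/15$ and $T=225\rho$. Write $x=(x_0,x^A,x^B,x^C)$ with three blocks in $\R^m$, and define
\[
w_k(x)=x^A_k+x^B_k-x^C_k-\frac\alpha m,\qquad
\phi(x)=\sum_{k=1}^m\big(Tw_k(x)^2+x^C_k-x^A_k-x^A_kx^B_k\big).
\]
Let $Q$ be obtained by homogenizing $\phi$ with $e\T x$. At a unit vector, $\sum_kw_k^2\le1+(2\alpha+\alpha^2)/m$, so $q\le T+2$. In \eqref{mu}, each of the two groups of negative terms of $\phi$ contributes at least $-1$, so $\mu\ge-2$. Hence $q-\mu\le226\rho$.

Given $W$, let $\cL$ be the linear map that replaces each monomial of degree at most two in $(x,u)$ by the corresponding entry of $W$. For feasible $W$, Lemma~\ref{basic} gives $\du QX=\cL(\phi)$.

Let $W$ be \eqref{D1}-feasible. From $\diag Z=x$ and $X\le Z\le xe\T$, we obtain
\[
\cL(u^A_kw_k)\ge x^A_k+\cL(x^A_kx^B_k)-x^C_k-\frac\alpha mu^A_k.
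\]
From $W\succeq O$ and $\diag U=u$, we obtain $\cL(u^A_kw_k)\le T\cL(w_k^2)+u^A_k/(4T)$. Combining these and summing over $k$ gives
\[
\nu_1\ge-\rho\Big(\frac1{4T}+\frac\alpha m\Big)=-\frac1{450}.
\]

For \eqref{D2}, let $a$ and $b$ be uniformly distributed on the standard basis of $\R^m$. Let $\varepsilon,\varepsilon'\in\{\pm1\}$ and $\zeta\in\{\pm1\}^m$ be uniform, with all five variables independent. Define a random vector $\xi$, whose components may be negative, by
\[
\xi^A=\alpha\Big(a+\frac\varepsilon me+\frac\zeta{\sqrt m}\Big),\quad
\xi^B=\alpha\Big(b+\frac{\varepsilon'}me+\frac\zeta{\sqrt m}\Big),\quad
\xi^C=\xi^A+\xi^B-\frac\alpha me,\quad e\T\xi=1.
\]
Each component of $(\xi^A,\xi^B,\xi^C)$ has mean $\alpha/m$, and the covariance matrix of this vector is
\[
\frac{\alpha^2}m\begin{pmatrix}2I&I&3I\\ I&2I&3I\\ 3I&3I&6I\end{pmatrix}.
\]
Its row sums are at most $12\alpha^2/m$. Thus $\Ex\xi_0\xi_i\ge\frac\alpha m(1-3\alpha-12\alpha)=0$ for $i\ne0$, and so $\Ex\xi\xi\T\ge O$.

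The binary vector $s^0=(1,a,b,a)$ has four ones. The conditional means
\[
\Ex[\xi\mid a]=\big(1-3\alpha,\ \alpha a,\ \tfrac\alpha me,\ \alpha a\big),\qquad
\Ex[\xi\mid b]=\big(1-3\alpha,\ \tfrac\alpha me,\ \alpha b,\ \alpha b\big)
\]
show that $\Ex[\xi_i(1-s^0_j)]$ lies in $[0,\Ex\xi_i]$ and vanishes for $i=j$. Obtain $s$ from $s^0$ by turning $\rho-4$ uniformly chosen zeros into ones. This multiplies all these expectations by $(n-\rho)/(n-4)\in[0,1]$.

The second moment matrix $W$ of $(1,\xi,s)$ therefore satisfies $X\ge O$, $O\le Z\le xe\T$ and $\diag Z=x$. The other constraints of \eqref{D2} hold for each realization. Since $w_k(\xi)=0$ and $\Ex\xi^C=\Ex\xi^A$, we conclude that
\[
\nu_2\le-\sum_k\Ex\xi^A_k\xi^B_k\le-\alpha^2=-\frac1{225}.\qedhere
\]
\end{proof}

\section{Worst-case gap and exactness of the DNN relaxations}\label{sec-gap}

In this section, we turn to the second inequality in \eqref{chain}. For $\rho\ge2$, define
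\begin{equation}\label{eta}
\eta_\rho:=\max_{0\le t\le1}\Big(t-\frac{2t^2}{\rho-1+t}\Big)=
\begin{cases}(3-2\sqrt2)(\rho-1),&\rho\in\{2,3\},\\ 1-2/\rho,&\rho\ge4.\end{cases}
\end{equation}
The function in \eqref{eta} is concave, and its maximizer is $t=\min\{1,(\sqrt2-1)(\rho-1)\}$.

\subsection{Hard instances from regular graphs}

Motzkin--Straus forms are a standard source of gaps for \eqref{mu}; see~\cite{dKP02}. We add a coordinate of zero cost, which frees part of the sparsity budget for the graph.

\begin{lemma}\label{graph}
Let $A$ be the adjacency matrix of a $d$-regular graph on $m$ vertices, with $d\ge\rho\ge2$. Let $n>m$, $Q=(E-2A)\oplus O\in\cS^n$, and $a,t\in[0,1]$. Put
\[
h(\lambda)=\rho+\frac{2(\rho-1)}d\lambda+\frac{(\rho-1)(\rho-2)}{d(d-1)}(\lambda^2-d),\qquad h_0=\frac{(\rho-1)(m-\rho+1)}{m-1}.
\]
Suppose that every eigenvalue $\lambda$ of $A$ on $e^\perp$ satisfies
\begin{equation}\label{twobytwo}
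\begin{pmatrix}t\,(a+(1-a)\lambda/d)&t\,h(\lambda)/\rho\\ t\,h(\lambda)/\rho&t\,h(\lambda)+(1-t)h_0\end{pmatrix}\succeq O.
\end{equation}
Then $\nu_1\le-t(1-2a)$.
\end{lemma}
\begin{proof}
Define $(f,s)\in\mathcal P_\rho$ as follows.
\begin{itemize}
\item With probability $t$, choose a vertex and then $\rho-1$ distinct neighbours of it uniformly. Let $s$ indicate these $\rho$ vertices, and let $f=s/\rho$.
\item With probability $1-t$, let $f=e_{m+1}$, and let $s$ indicate the index $m+1$ and a uniformly chosen set of $\rho-1$ vertices.
\end{itemize}
In the first case, two distinct vertices are both chosen either as the centre and a neighbour, or as two neighbours of the centre. Hence the conditional second moment matrix of $s$ on the graph is $h(A)/m$. The leading $m\times m$ block of $Z$ is therefore $t\,h(A)/(\rho m)$. Put
\[
X=\frac tm\Big(aI+\frac{1-a}dA\Big)\oplus(1-t)\oplus O.
\]
Then $Xe=\Ex f$ and $\du QX=-t(1-2a)$. Since $2(\rho-1)\ge\rho$, distinct vertices $i,j$ satisfy $Z_{ij}\ge tA_{ij}/(md)\ge X_{ij}$. So (a) and (b) of Lemma~\ref{lift} hold.

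For (c), let $\mathcal V\subseteq\R^n$ consist of the vectors that are supported on the graph and sum to zero. It is invariant under $X$, $Z$, $Z\T$ and $U$. The matrix in (c) therefore splits along $\mathcal V\times\mathcal V$ and $\mathcal V^\perp\times\mathcal V^\perp$.

The matrix $X-\Ex ff\T$ is supported on the graph and has zero row sums, so it vanishes on $\mathcal V^\perp$. On the second subspace, the matrix in (c) thus agrees with the second moment matrix of $(f,s)$ and is PSD. On $\mathcal V$, the matrix $U$ acts as $(t\,h(A)+(1-t)h_0I)/m$. In an eigenbasis of $A$, the part on the first subspace is therefore the direct sum of the matrices \eqref{twobytwo}, divided by $m$. This proves (c).
\end{proof}

\subsection{The exact worst-case gap}

\begin{theorem}\label{thm-gap}
Let $\rho\ge2$. For all $n\ge\rho$ and $Q\in\cS^n$,
\[
\ell_\rho-\nu_1\le\ell_\rho-\nu_2\le\eta_\rho\,(q-\ell_\rho).
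\]
For neither relaxation can $\eta_\rho$ be replaced by a smaller constant independent of $n$.
\end{theorem}
\begin{proof}
Let $M=Q-\ell_\rho E$. Its form is nonnegative at $e_i$ and at $(e_i+e_j)/2$. Hence $0\le M_{ii}\le q-\ell_\rho$ and $M_{ij}\ge-(M_{ii}+M_{jj})/2$. Let $W$ be \eqref{D2}-feasible, and put $J=\{i:x_i>2X_{ii}\}$ and $t=\sum_{i\in J}x_i$. By $X\ge O$ and Lemma~\ref{basic},
\[
-\du MX\le\sum_iM_{ii}(x_i-2X_{ii})\le(q-\ell_\rho)\sum_{i\in J}(x_i-2X_{ii})\le(q-\ell_\rho)\Big(t-\frac{2t^2}{\rho-1+t}\Big).
\]
This proves the upper bound.

For sharpness, apply Lemma~\ref{graph} to Alon's graphs with $n=m+1$. Then $q=1$, and $\ell_\rho=0$ by the Motzkin--Straus theorem. Let $t$ be the maximizer in \eqref{eta}, and fix $a$ with $t/(\rho-1+t)<a<1$. As $m\to\infty$, we have $d\to\infty$ and $\lambda/d\to0$ uniformly over the eigenvalues on $e^\perp$. The matrices \eqref{twobytwo} thus converge uniformly to
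\[
\begin{pmatrix}ta&t\\ t&\rho-1+t\end{pmatrix}\succ O.
\]
Hence $\nu_1\le-t(1-2a)$ for large $m$. As $a$ decreases to $t/(\rho-1+t)$, this bound tends to $-\eta_\rho$.
\end{proof}

\begin{remark}\label{cuts}
In Lemma~\ref{lift}, the blocks $x,u,Z,U$ are moments of a distribution on $\mathcal P_\rho$. Theorems~\ref{thm-order} and~\ref{thm-gap} therefore remain true when arbitrary valid linear inequalities in these blocks, such as triangle inequalities, are added to \eqref{D1}.

Moreover, take $t=1$ and $a>1/\rho$ in the last proof. Then $X\preceq\rho\Diag(\diag X)$ and $\sum_{i\le m}x_i^2/X_{ii}=1/a<\rho$. So the worst-case gap stays at least $1-2/\rho$ when these constraints from \cite{CL26,HNTW26} are added as well.
\end{remark}

\subsection{When are the relaxations always exact?}

\begin{proposition}\label{classification}
For $i\in\{1,2\}$, we have $\nu_i(Q)=\ell_\rho(Q)$ for all $Q\in\cS^n$ if and only if either $\rho=1$, or $n\le4$ and $\rho\ge n-1$.
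\end{proposition}
\begin{proof}
We first show that \eqref{D1} is inexact in all other cases. If $n\ge5$ and $\rho\ge3$, then $Q=H\oplus O$ has $\nu_1<0=\ell_\rho$ by Example~\ref{horn}. If $n\ge4$ and $\rho=2$, apply Lemma~\ref{graph} to the triangle with $t=1/2$ and $a=5/12$. Here $\lambda=-1$ and $h(\lambda)=h_0=1$, so the matrix in \eqref{twobytwo} is $\left(\begin{smallmatrix}1/16&1/4\\1/4&1\end{smallmatrix}\right)\succeq O$. Thus $\nu_1\le-1/12$. All $2\times2$ principal submatrices of $Q$ are PSD, so $\ell_2\ge0$.

Next, we show that \eqref{D2} is exact in the listed cases. Let $W$ be feasible. If $\rho=1$, then \eqref{persp} gives $\sum_iX_{ii}\ge1$. So $X$ is diagonal and $\du QX\ge\ell_1$.

Let $n\le4$ and $\rho\ge n-1$. If $\ell_\rho=\ell_n$, the claim follows from $\mu=\ell_n$. Otherwise, $\rho=n-1$ and the minimum over $F_n$ is attained at a positive vector, so $Q$ is PSD on $e^\perp$. Put
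\[
v=e-u,\qquad V=E-eu\T-ue\T+U\ge O,\qquad R=xe\T-Z\ge O.
\]
By Lemma~\ref{basic}, $Ve=v=\diag V$, so $V=\Diag v$. Also $e\T v=1$, $Re=x$, $R\T e=v$ and $\diag R=0$. Hence $y^j=Re_j/v_j\in F_{n-1}$ whenever $v_j>0$, and the other columns of $R$ vanish. From $W\succeq O$ we get $\left(\begin{smallmatrix}X&R\\R\T&V\end{smallmatrix}\right)\succeq O$. The Schur complement
\[
N=X-\sum_{j:\,v_j>0}v_jy^j(y^j)\T
\]
is therefore PSD, and $Ne=x-Re=0$. Thus $\du QN\ge0$ and $\du QX\ge\ell_{n-1}$.
\end{proof}

\section{Relaxations with a smaller worst-case gap}\label{sec-new}

By Remark~\ref{cuts}, cuts that avoid the block $X$ cannot improve the guarantee of \eqref{D1}. In this section, we derive a constraint on $X$ that does.

\subsection{A valid conic constraint}

Fix $r$ with $2\le r\le\rho$. Let $\CP_{n,r}$ be the convex cone generated by $\{yy\T:y\in F_r\}$. For $r=2$, this inner approximation of the completely positive cone was studied in~\cite{GPS18}. We turn it into an outer approximation by a diagonal shift:
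\begin{equation}\label{newcut}
X+\gamma\Diag(Xe)\in\CP_{n,r},\qquad \gamma=\gamma_{\rho,r}:=\frac{\rho-r}{\rho(r-1)}.
\end{equation}
The constraint can be added to \eqref{D1} or used on its own:
\begin{align*}
\tau_r(Q)&:=\min\{\du QX: W\text{ is \eqref{D1}-feasible and $X$ satisfies \eqref{newcut}}\},\\
\lambda_r(Q)&:=\min\{\du QX: X\in\cS^n,\ \du EX=1,\ \text{$X$ satisfies \eqref{newcut}}\}.
\end{align*}
The shift is modelled on~\cite{BdK02}, where grid points replace $F_r$ and the coefficient is $1/(r-1)$. Lemma~\ref{sparsify} is what permits the smaller coefficient.

\begin{theorem}\label{thm-new}
Let $2\le r\le\rho\le n$ and $Q\in\cS^n$.
\begin{itemize}
\item[(i)] We have $\max\{\nu_1,\lambda_r\}\le\tau_r\le\ell_\rho$.
\item[(ii)] We have
\begin{equation}\label{closed}
\lambda_r=\min_{y\in F_r}\big\{(1+\gamma)\,y\T Qy-\gamma\,(\diag Q)\T y\big\}.
\end{equation}
For fixed $r$, this value and a minimizer $y^*$ can be computed in $O(n^r)$ arithmetic operations.
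\item[(iii)] We have
\[
\ell_\rho-\tau_r\le\ell_\rho-\lambda_r\le(y^*)\T Qy^*-\lambda_r\le\gamma_{\rho,r}\,(q-\ell_\rho).
\]
For every $n$, $\rho$ and $r$, some $Q$ with $q>\ell_\rho$ satisfies $\ell_\rho-\lambda_r=\gamma_{\rho,r}(q-\ell_\rho)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) With $\delta=\delta(\rho,r)$, we have $\gamma=\delta/(1-\delta)$. Dividing \eqref{moments} by $1-\delta$ shows that $X=xx\T$ satisfies \eqref{newcut} for every $x\in F_\rho$. Hence $\tau_r\le\ell_\rho$. The other inequality holds by definition.

(ii) The linear map $X\mapsto\tilde X=(X+\gamma\Diag(Xe))/(1+\gamma)$ preserves row sums. Its inverse is $X=(1+\gamma)\tilde X-\gamma\Diag(\tilde Xe)$. It sends the feasible set defining $\lambda_r$ onto the convex hull of $\{yy\T:y\in F_r\}$, which proves \eqref{closed}.

The objective in \eqref{closed} equals $y\T\tilde Qy$, where
\[
\tilde Q=(1+\gamma)Q-\tfrac\gamma2\big((\diag Q)e\T+e(\diag Q)\T\big).
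\]
Take a minimizer whose support $S$ is minimal. The principal submatrix $\tilde Q_{SS}$ is positive definite on $e^\perp$, since otherwise we could move to a smaller support without increasing the objective. The minimizer is thus given by the unique solution $(y_S,\kappa)$ of $\tilde Q_{SS}y_S=\kappa e$, $e\T y_S=1$. It suffices to solve this system for every $S$ with $|S|\le r$ for which it is nonsingular, and to keep the best solution with $y_S\ge0$.

(iii) Let $\omega=(y^*)\T Qy^*$. Since $y^*\in F_\rho$, we have $\omega\ge\ell_\rho$. Hence
\[
\omega-\lambda_r=\gamma\big((\diag Q)\T y^*-\omega\big)\le\gamma(q-\ell_\rho).
\]
For equality, let $Q=(rI-E)\oplus O$ with a leading block of order $r$. Then $\ell_\rho=0$ and $q=r-1$. The uniform vector on this block gives $\lambda_r\le-\gamma(r-1)$ in \eqref{closed}.
\end{proof}

\subsection{Comparing size and strength}

For $r\ge3$, we have
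\[
\gamma_{\rho,r}<\frac{1-2/\rho}{r-1}\le\frac{\eta_\rho}{r-1}.
\]
Thus $\lambda_3$, which takes $O(n^3)$ operations and no conic solver, has less than half the worst-case gap of \eqref{D1}. Even $\lambda_2$, whose cost is proportional to the number of entries of $Q$, matches that gap for $\rho\ge4$ and improves it for $\rho\in\{2,3\}$. Table~\ref{tab} lists some values.

\begin{table}[!hbt]
\centering
\begin{tabular}{|l||c|c|c|c|c|c|}
\hline
$\rho$&2&3&4&5&6&10\\
\hline\hline
$\nu_1,\ \nu_2$&0.172&0.343&0.500&0.600&0.667&0.800\\
\hline
$\lambda_2,\ \tau_2$&0&0.333&0.500&0.600&0.667&0.800\\
$\lambda_3,\ \tau_3$&--&0&0.125&0.200&0.250&0.350\\
$\lambda_4,\ \tau_4$&--&--&0&0.067&0.111&0.200\\
\hline
\end{tabular}
\caption{Worst-case gaps relative to $q-\ell_\rho$, rounded. They are sharp for $\nu_1$, $\nu_2$ and $\lambda_r$, and are upper bounds for $\tau_r$.}
\label{tab}
\end{table}

The advantage of $\lambda_r$ concerns the worst case only. On the last instance in the proof above, $\lambda_r<\nu_1$ whenever $r<\rho$. The bound $\tau_r$ is never weaker than $\nu_1$.

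For $r\le4$, Diananda's theorem expresses \eqref{newcut} through $\binom nr$ DNN blocks of order $r$. So $\tau_r$ is the value of a semidefinite program of polynomial size whose largest block is that of \eqref{D1}. For larger fixed $r$, the bound $\max\{\nu_1,\lambda_r\}$ has the same two guarantees, at an extra cost of $O(n^r)$ operations.

\section{Conclusions and open questions}\label{sec-concl}

We determined the exact worst-case loss in replacing the two DNN relaxations of the sparse StQP by the DNN relaxation of order $n$, the order of the largest difference between them, and their exact worst-case gap. We then gave relaxations that are at least as tight on every instance and have a smaller worst-case gap. All results are theoretical, and we have not tested the new bounds numerically.

Three questions remain open. First, Theorem~\ref{thm-gap} is sharp as $n\to\infty$, and we do not know the best constant for fixed $n$. Second, the best constant in the estimate $\Theta(1/\rho)$ for the difference between the two relaxations is unknown. Third, we do not know whether a relaxation of polynomial size with blocks of order at most $n$ can be as tight as \eqref{D1} on every instance.

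\end{document}
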